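\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Normal mixtures over both location and scale\\[4pt]
\large Short proofs on identifiability and on the inconsistency of maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two theorems of Ritov (2024) on a normal variable whose mean and
variance are both random. The claim that a bounded mean makes the mixing
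distribution identifiable is false as stated: it holds exactly when the set of
permitted scales contains no interval. For scales in a compact subset of
$(0,\infty)$, Nguyen and Nguyen (2026) obtained this criterion from Hardy's
uncertainty principle. We give a short proof from Liouville's theorem that covers
every set of scales. For the theorem on the inconsistency of the generalized
maximum likelihood estimator, we give a proof without likelihood equations. It
needs fewer assumptions, and it determines the estimated distribution of the mean
exactly.
\end{abstract}

\section{Introduction}

The examples of \citet{Bahadur} show that a maximum likelihood estimator can exist
without being consistent. \citet{Ritov} found the same behavior in a very natural
model, a normal observation with a random mean and a random variance. This model
is not dominated, so the relevant estimator is the generalized maximum likelihood
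estimator (GMLE) of \citet{KW}. This is a member $\hat F$ of the model such that,
for every other member $\tilde F$,
\begin{equation}\label{eq:KW}
 \prod_{k=1}^n\frac{d\hat F}{d(\hat F+\tilde F)}(Y_k)\ \ge\
 \prod_{k=1}^n\frac{d\tilde F}{d(\hat F+\tilde F)}(Y_k).
\end{equation}

Ritov's paper, which we quote in its arXiv version, has two theorems. His
Theorem~1 states that the mixing distribution is not identifiable when the mean is
unrestricted, and that it is identifiable when the mean is bounded and symmetric.
His Theorem~2 describes the GMLE and shows that restricting the mean makes it
inconsistent. We treat both theorems and keep their numbers.

The second half of his Theorem~1 cannot be proved as stated, because it fails
whenever the scale may range over an interval. This already follows from
\citet{LBRH}, who construct counterexamples from the heat equation. The work
closest to ours is \citet{NN}. Their Theorem~3.1 gives identifiability on any
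compact subset of $\R\times(0,\infty)$ whose set of scales has empty interior. They
cut the mixture at a gap between scales, separate the two pieces by Hardy's
uncertainty principle, and conclude with the Stone--Weierstrass theorem. They also
show that a stopped Brownian motion changes the mixing distribution without
changing the mixture. In potential theory this operation is known as sweeping, or
balayage, cf.\ \citet{Doob}.

We use both the cut and the sweeping. For identifiability, we replace Hardy's
theorem by a one-line estimate and Liouville's theorem, through the old device of
multiplying an analytic function by a rotated copy of itself. The argument allows
zero and unbounded scales, so it proves Ritov's claim for every set of scales for
which the claim is true. The zero scale matters, since it is the source of the
inconsistency. For the GMLE, the original proof treats the maximizer as discrete
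and bounds its support through the first and second derivatives of the likelihood.
We observe instead that a swept GMLE is again a GMLE, and this locates the support
at once. Ritov's Theorem~2 follows in a sharper form, with two corrections to its
formulas that are recorded after our statement.

\section{On identifiability}

Let $Y=X+S\varepsilon$, where $(X,S)\sim\Pi$, and $\varepsilon$ is independent of
$(X,S)$ and standard normal, with cdf $\Phi$ and density $\varphi$. Write $F_\Pi$
for the law of $Y$. We use the same letter for a law and its cdf. For
$\cI\subseteq\R$ and $\cS\subseteq[0,\infty)$, let $\cP(\cI,\cS)$ consist of all
$\Pi$ with $\supp\Pi\subseteq\cI\times\cS$, where $\supp$ denotes the closed
support. Its members that are invariant under $(x,s)\mapsto(-x,s)$ form
$\cP^*(\cI,\cS)$. A class is \emph{identifiable} if $\Pi\mapsto F_\Pi$ is
one-to-one on it.

A law \emph{has a normal component} if it equals $G*N(0,\sigma^2)$ for some law $G$
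and some $\sigma>0$. Such a law gives positive mass to every nonempty open
interval. The class $\cP_{NCN}(\cI,\cS)$ consists of those $\Pi\in\cP(\cI,\cS)$
whose conditional laws $\Pi(X\in\cdot\mid S=s)$ have no normal component. It is
enough to check this for almost every $s$, since on a null set the conditional law
may be taken to be a point mass.

\begin{lem}[Sweeping]\label{lem:sweep}
Let $c>0$, $r\ge0$ and $D=(-c,c)\times(r,\infty)$. Let $(X,S)\sim\Pi$, let $W$ be
an independent standard Brownian motion, and let $\Pi'$ be the law of
\[
 (X',S')=\bigl(X+W_\tau,\sqrt{S^2-\tau}\,\bigr),\qquad
 \tau=\inf\{t\ge0:\ |X+W_t|\ge c\ \text{ or }\ S^2-t\le r^2\}.
\]
Then $F_{\Pi'}=F_\Pi$.
\end{lem}

\begin{proof}
The variable $X+W_{S^2}$ has law $F_\Pi$, and $\tau\le S^2$. By the strong Markov
property, its conditional law given $X$, $S$ and the path up to time $\tau$ is
$N(X',S'^2)$.
\end{proof}

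We call $\Pi'$ the \emph{sweep of $\Pi$ out of $D$}. Points outside $D$ do not move.
A point $(x,s)\in D$ moves either to the sides $\{\pm c\}\times[r,s]$ or to the
bottom $[-c,c]\times\{r\}$, so $\Pi'(D)=0$. It reaches the bottom with positive
probability, because Brownian motion has a positive probability of staying in an
open interval around its starting point for any given time. If $\Pi$ is symmetric,
so is $\Pi'$.

\begin{thm}\label{th:ident}
\leavevmode
\begin{enumerate}
\item Let $\bar\Pi\in\cP_{NCN}(\R,[a,b])$ satisfy $\bar\Pi(S>a)>0$, as it does when
$\supp\bar\Pi=\R\times[\bar a,\bar b]$ with $a\le\bar a<\bar b\le b$. Then
$F_\Pi=F_{\bar\Pi}$ for some $\Pi\ne\bar\Pi$ in $\cP_{NCN}(\R,[a,b])$.
\item Let $0<c<\infty$ and let $\cS\subseteq[0,\infty)$ be arbitrary. If $\cS$ has
empty interior, then $\cP([-c,c],\cS)$ is identifiable. Otherwise, even
$\cP^*([-c,c],\cS)$ is not identifiable.
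\end{enumerate}
\end{thm}

\begin{proof}
For the first part, choose $r\in(a,b)$ and $c>0$ such that $\bar\Pi(S=r)=0$ and
$D=(-c,c)\times(r,\infty)$ has positive mass. Let $\Pi$ be the sweep of $\bar\Pi$
out of $D$. Then $\Pi\in\cP(\R,[a,b])$, $\Pi\neq\bar\Pi$ and $F_\Pi=F_{\bar\Pi}$.
The conditional law of $X$ given $S=s$ is unchanged for $s<r$, is carried by
$[-c,c]$ for $s=r$, and gives no mass to $(-c,c)$ for $s>r$. In none of these cases
does it have a normal component.

We turn to the second part. If $\cS\supseteq[r,s]$ with $r<s$, then the point mass
at $(0,s)$ and its sweep out of $(-c,c)\times(r,\infty)$ are distinct members of
$\cP^*([-c,c],\cS)$ with the same mixture.

Suppose now that $\cS$ has empty interior, and that
$\Pi^1,\Pi^2\in\cP([-c,c],\cS)$ give the same mixture. Use the coordinates $x$ and
$v=s^2/2$, put $\mu=\Pi^1-\Pi^2$, and let $T$ be the projection of
$\supp\Pi^1\cup\supp\Pi^2$ on the $v$ axis. The set $T$ has empty interior, and it
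is closed because $[-c,c]$ is compact. We have
\begin{equation}\label{eq:zero}
 \int e^{zx+z^2v}\,d\mu=0\qquad\text{whenever }\re z^2\le0 .
\end{equation}
Indeed, on these two sectors the integrand is bounded by $e^{c|z|}$, so the
integral is continuous on them and analytic inside. It vanishes on the imaginary
axis, where it is the difference of the two characteristic functions of $Y$.

Fix a real $t\notin T$, at distance $\delta>0$ from $T$, and define
\[
 A(z)=\int_{v\le t}e^{zx+z^2(v-t)}\,d\mu .
\]
This function is entire, since the range of integration is bounded. It satisfies
\begin{equation}\label{eq:bound}
 |A(z)|\le2\exp\bigl(c|z|-\delta\,|\re z^2|\bigr),\qquad z\in\mathbb C .
\end{equation}
For $\re z^2\ge0$ this holds because $v-t\le-\delta$ in the integral. For
$\re z^2\le0$ it holds because, by \eqref{eq:zero}, $-A(z)$ is the same integral
taken over $v>t$, where $v-t\ge\delta$. Rotating $z$ by $\pi/4$ turns $|\re z^2|$
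into $|\im z^2|$, and the sum of the two is at least $|z|^2$. Hence
\[
 \bigl|A(z)\,A(e^{i\pi/4}z)\bigr|\le4\exp\bigl(2c|z|-\delta|z|^2\bigr)
 \longrightarrow0\qquad\text{as }|z|\to\infty .
\]
By Liouville's theorem the product is identically zero. So is one of its factors,
and thus $A\equiv0$.

Take $z=i\omega$ with $\omega$ real. The finite complex measure
$B\mapsto\int_{v\in B}e^{i\omega x-\omega^2v}\,d\mu$ vanishes on $(-\infty,t]$ for a
dense set of $t$, so it is zero. Integrating $e^{\omega^2v}\ind(v\le t)$ against it
gives $\int_{v\le t}e^{i\omega x}\,d\mu=0$ for all $\omega$ and $t$. By uniqueness
of the Fourier transform, $\mu(\,\cdot\times[0,t])=0$ for every $t$. Therefore
$\mu=0$.
\end{proof}

\section{The GMLE and its inconsistency}

Let $Y_1,\dots,Y_n$ be i.i.d.\ from $F$, with empirical distribution $\Fn$, and put
$\Fn^*(A)=\frac12\Fn(A)+\frac12\Fn(-A)$. Let $\cI$ be a closed interval and let
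$0\in\cS$. The mass of $F_\Pi$ at a point $y$ is $\Pi\{(y,0)\}$. Outside $\cI$,
$F_\Pi$ has the continuous density
\[
 f_\Pi(y)=\int_{s>0}\frac1s\,\varphi\Bigl(\frac{y-x}{s}\Bigr)\,d\Pi(x,s).
\]
As in \citet{Ritov}, the derivatives in \eqref{eq:KW} are computed from these
masses and densities, which leads to the likelihood
\[
 L(\Pi)=\prod_{k:\,Y_k\in\cI}\Pi\{(Y_k,0)\}\prod_{k:\,Y_k\notin\cI}f_\Pi(Y_k).
\]
If either of two candidates has $L>0$, the two sides of \eqref{eq:KW} are their
likelihoods divided by a common positive number. Each model below contains a
candidate with $L>0$. So the GMLEs $\hat\Pi$ are exactly the maximizers of $L$, and
$\hat F=F_{\hat\Pi}$. Note that $L(\Pi)$ depends on $\Pi$ only through $F_\Pi$.

\begin{thm}\label{th:gmle}
\leavevmode
\begin{enumerate}
\item In the model $\cP(\R,\cS)$ with $0\in\cS$, we have $\hat F=\Fn$, which is
consistent.
\item In the model $\cP(\R_-,\{0,1\})$, where $\R_-=(-\infty,0]$,
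\begin{align*}
 \hat\Pi&=\Fn|_{\R_-}\otimes\delta_0+\Fn(Y>0)\,\delta_{(0,1)},\\
 \hat F(y)&=\Fn(\min\{y,0\})+\Fn(Y>0)\,\Phi(y).
\end{align*}
Their almost sure limits are given by the same formulas with $F$ in place of $\Fn$.
\item In the model $\cP^*([-c,c],[0,b])$, for any $b,c>0$, a GMLE exists, and every
GMLE satisfies, for all Borel sets $A\subseteq[-c,c]$,
\begin{equation}\label{eq:clip}
 \hat\Pi(X\in A)=\Fn^*(A)+\tfrac12\,\Fn(|Y|>c)\,
 \bigl(\ind(c\in A)+\ind(-c\in A)\bigr).
\end{equation}
\end{enumerate}
In Parts 2 and 3, if $F(\R\setminus\cI)>0$, then neither $\hat F$ nor $\hat\Pi$ is
consistent in the weak topology.
\end{thm}

Ritov's Part~3 assumes $c>b$ and involves the root $\eta\in(0,c)$ of
$\eta=ce^{-c(c-\eta)/b^2}$. Its two formulas are the cases
$A\subseteq(-c+\eta,c-\eta)$ and $A=(c-\eta,c]$ of \eqref{eq:clip}. The second is
printed there with intervals open at $\pm c$. The end points have to be included,
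since by \eqref{eq:clip} they carry all of the additional mass. The other
correction is in Part~2, where the printed $\hat F(y)$ and its limit lack the terms
$\Fn(0)$ and $F(0)$ for $y\ge0$.

\begin{proof}
Let $m$ be the number of observations in $\cI$. Write
$\Pi=p\,G\otimes\delta_0+(1-p)Q$, where $G$ is a law on $\cI$ and $Q$ is a law
carried by $\{s>0\}$. Then
\[
 L(\Pi)=p^m(1-p)^{n-m}\cdot\prod_{k:\,Y_k\in\cI}G\{Y_k\}\cdot
 \prod_{k:\,Y_k\notin\cI}f_Q(Y_k),
\]
and the three factors can be maximized separately. The first two are a binomial and
a multinomial likelihood. Hence the GMLEs are the laws
\begin{equation}\label{eq:split}
 \hat\Pi=\Fn|_{\cI}\otimes\delta_0+\Fn(\R\setminus\cI)\,\hat Q,
\end{equation}
where $\hat Q$ maximizes the third factor; the last term is absent if $m=n$. In the
symmetric model the multinomial argument applies to the law of $|X|$, so $\Fn^*$
replaces $\Fn$, and $\hat Q$ maximizes among symmetric laws.

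Part~1 is the case $m=n$, together with the Glivenko--Cantelli theorem. In Part~2,
$\varphi(y-x)<\varphi(y)$ for $x<0<y$, so $\hat Q=\delta_{(0,1)}$, and the limits
follow from the law of large numbers. These two steps are the same as Ritov's.

In Part~3, extend the kernel $s^{-1}\varphi((y-x)/s)$ by zero at $s=0$. For $|y|>c$
it is then continuous on $[-c,c]\times[0,b]$, so the third factor attains its
maximum on the weakly compact set $\cP^*([-c,c],[0,b])$. When $m<n$, a maximizer
has no mass on $\{s=0\}$, since conditioning on $\{s>0\}$ would improve it. Thus a
GMLE exists.

Now sweep any GMLE $\hat\Pi$ out of $D=(-c,c)\times(0,\infty)$. The result lies in
the model and has the same mixture, so it is also a GMLE. By \eqref{eq:split}, both
give mass $m/n$ to $\{s=0\}$. But sweeping strictly increases this mass unless
$\hat\Pi(D)=0$. Hence $\hat Q$ is carried by $\{x=\pm c\}$, and symmetry gives
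\eqref{eq:clip}.

Finally, every $N(x,s^2)$ with $(x,s)\in\cI\times\cS$ gives $\cI$ a mass of at least
$\gamma$, where $\gamma=\frac12$ in Part~2 and $\gamma=\Phi(c/b)-\frac12>0$ in
Part~3. For the open set $U=\R\setminus\cI$, \eqref{eq:split} yields
\[
 \hat F(U)\le(1-\gamma)\,\Fn(U)\longrightarrow(1-\gamma)F(U)<F(U)
 \qquad\text{almost surely.}
\]
By the portmanteau theorem, almost surely no subsequence of $\hat F$ converges
weakly to $F$. Since $\Pi\mapsto F_\Pi$ is weakly continuous, no subsequence of
$\hat\Pi$ converges to a mixing distribution of $F$.
\end{proof}

\section{Examples and remarks}

\begin{example}
The failure of identifiability is not caused by singular mixing distributions. The
following construction is that of \citet{LBRH}. Use the coordinates $(x,v)$, where
$v=s^2/2$. Let $\psi\not\equiv0$ be smooth, even in $x$, and compactly supported in
a rectangle $(-c,c)\times(v_1,v_2)$ with $v_1\ge0$. Put $g=\psi_v+\psi_{xx}$. Then
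$g\not\equiv0$, because $\iint g\psi=-\iint\psi_x^2<0$. The function
$u=e^{i\omega x-\omega^2v}$ satisfies $u_v=u_{xx}$, so integration by parts gives
$\iint ug=0$ for every $\omega$, including $\omega=0$. Adding a small multiple of
$g$ to the uniform density on the rectangle therefore gives another smooth,
positive, symmetric density with the same mixture.

The step that fails in \citet{Ritov} is the passage from an identity
$\sum_kA_k(\omega)/(\omega-k\pi/c)=0$ to $A_k\equiv0$. The absence of a pole at
$k\pi/c$ shows only that $A_k$ vanishes at that point.
\end{example}

\begin{example}
Ritov's main message, that the GMLE can fail in an identifiable normal mixture
model, remains true. The model $\cP^*([-c,c],\{0,b\})$ is identifiable by
Theorem~\ref{th:ident}. The decomposition \eqref{eq:split}, the existence argument
and the last paragraph of the proof of Theorem~\ref{th:gmle} apply to it without
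change. So its GMLE is inconsistent whenever the true $\Pi$ has $\Pi(S=b)>0$.
\end{example}

\begin{remark}
If only Ritov's form of Part~3 is wanted, with his $\eta$, then Brownian motion can
be avoided. For $|y|>c$, $0<s\le b$ and $x\ge0$, the symmetrized kernel
$k=s^{-1}\varphi(y/s)\,e^{-x^2/(2s^2)}\cosh(xy/s^2)$ satisfies
\[
 s^2\,\partial_x\log k=|y|\tanh(x|y|/s^2)-x\ \ge\ c\tanh(cx/b^2)-x .
\]
The right side is concave and vanishes at $0$. It is positive at $c-\eta$, because
$\tanh u>1-e^{-u}$ for $u>0$. So it is positive on $(0,x_0]$ for some
$x_0\in(c-\eta,c)$. Moving any mass of $Q$ from $\{|x|\le c-\eta\}$ to $\pm x_0$,
symmetrically and with $s$ unchanged, strictly increases every $f_Q(Y_k)$ with
$|Y_k|>c$. Hence $\hat Q(|X|\le c-\eta)=0$.
\end{remark}

\begin{remark}
A bound on one side of the mean is enough: $\cP(\R_-,\cS)$ is identifiable whenever
the closure of $\cS$ has empty interior. This covers the model in Part~2 of
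Theorem~\ref{th:gmle}. In the proof of Theorem~\ref{th:ident}, let $T$ be the
closure of $\{s^2/2:s\in\cS\}$ and work in the half-plane $\re z\ge0$. There
$|e^{zx}|\le1$, and $A$ is continuous, and analytic inside. In this half-plane
\eqref{eq:zero} holds by Schwarz reflection in the imaginary axis, and
\eqref{eq:bound} follows with $c=0$. For $\lambda>0$, consider
\[
 A(e^{i\pi/8}z)\,A(e^{-i\pi/8}z)\,\exp(\lambda z^{3/2}),\qquad|\arg z|\le\pi/3 .
\]
Its modulus is at most $4\exp(\lambda\re z^{3/2}-\delta|z|^2)$. This bound tends to
zero at infinity and is at most $4$ on the two edges of the sector. By the maximum
principle, the modulus is at most $4$ throughout. Letting $\lambda\to\infty$ gives
$A\equiv0$, and the rest of the proof is unchanged.
\end{remark}

\end{document}
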